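# Predicting many copies of a quantum state in chi-squared divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner measures $n$ copies of a state $\rho$ of rank at most $r$ in dimension $d$, and then describes a joint state $\Sigma$ for $m$ further copies. We determine how well $\Sigma$ can approximate $\rho^{\otimes m}$ in chi-squared divergence. Put $\kappa=\min\{\sqrt m,r\}$. With collective measurements, small error $\varepsilon$ costs $\Theta(m\kappa\sqrt r\,d^{3/2}/\varepsilon)$ copies for the Bures divergence and $\Theta(m\kappa^2d^2/\varepsilon^2)$ for the right-inverse divergence. The second rate is also the cost of the operator inequality $\rho^{\otimes m}\preceq(1+\varepsilon)\Sigma$. Adaptive one-copy measurements cost a further factor $\Theta(r)$. For outputs of the form $\sigma^{\otimes m}$, the factor $\kappa$ becomes $\sqrt m$. Thus the cost is initially superlinear in $m$, and repeating a tomographic estimate is optimal exactly when $m=O(r^2)$. We also find the minimax Rényi losses, up to universal constants, when they are large. The lower bounds combine a complex Brunn–Minkowski theorem with Schur–Weyl duality. For pure states we give the exact minimax expected right-inverse loss for all $n,m,d$.

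## 1 Introduction

An estimate of a source is often used to predict an experiment on many of its future outputs. Classically this raises no new difficulty. The quantity $1+\chi^2$ is multiplicative, so accuracy $\varepsilon/m$ on one sample gives accuracy $O(\varepsilon)$ on $m$ samples, at a cost linear in $m$. The Bures chi-squared divergence is the worst classical divergence over measurements of one copy, and the same reasoning covers experiments that measure the copies one after another. It does not cover joint measurements. We ask what it costs to predict those, and whether the best prediction for independent copies treats them as independent.

The case $m=1$ is tomography. Flammia and O'Donnell [7] reached Bures error $\varepsilon$ with $\widetilde O(\sqrt r\,d^{3/2}/\varepsilon)$ copies, and Pelecanos, Spilecki, Tang, and Wright [15] removed the logarithms. The paper [1] proved a matching lower bound. It also showed that the right-inverse divergence costs $\Theta(d^2/\varepsilon^2)$ copies whatever the rank, and that one-copy measurements lose a factor $r$ in both problems, up to logarithms.

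We find that the two costs grow as $m^{3/2}$ and $m^2$ until $m=r^2$, and linearly afterwards. Beyond that point an optimal prediction must correlate the copies, and a rank promise begins to help for the right-inverse loss. For a pure state, correlations save a factor $\sqrt m$ in the Bures problem and a factor $m$ in the right-inverse problem.

Our lower bounds keep the hard family and the Fisher-information estimates of [1], and replace its volume bound. That bound uses the leading eigenspace of a one-copy estimate and the convexity of a set of tail coordinates. A prediction on $m$ copies need not determine a subspace of $\mathbb C^d$, and its loss involves polynomials of degree up to $m$ in those coordinates. We examine the part of $\rho^{\otimes m}$ in which exactly $k$ copies leave a reference support. The resulting constraints define a pseudoconvex domain, which a theorem of Berndtsson [2] lets us symmetrize. Cordero-Erausquin [5] used that theorem for a volume comparison in his proof of a complex Santaló inequality. After symmetrization, the bound depends on the first row of a random Young diagram with $m$ boxes and at most $r$ rows, through a quantity of order $r+m/r$. This is the origin of the transition at $m=r^2$.

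Predictive density operators were introduced by Tanaka and Komaki [18], and Tanaka [17] found the Bayes rule for $\alpha$-divergences when the prior and measurement are given. Hayashi, Dasgupta, and Warsi [10] optimized the measurement for one future copy of a pure state in relative entropy. For fidelity, the cost of prediction is $\Theta(mrd/\varepsilon)$, with no transition. This follows from optimal tomography [14] and the transposition lower bound of Fanizza, Grinko, Scharnhorst, and Spilecki [6]. An inequality $\rho^{\otimes m}\preceq g\Sigma$ obtained without data is the de Finetti reduction behind the postselection technique [4], and our results show how far data can reduce $g$. The factor $\min\{\sqrt t,r\}$ appears in Nayak and Zhou [12] as the gain of a learner who measures $t$ copies jointly. Here the same expression is the price of predicting someone else's joint measurement.

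For $m\le r^2$, our upper bounds use a tensorization inequality for the Bures divergence. For larger $m$, they predict a purification and discard its environment. The collective estimator is the reduction of [14, 19] followed by Hayashi's measurement [9]. The one-copy estimator uses successive spectral scales, as in [3, 7].

### 1.1 Forecasts, losses, and results

Throughout, $d\ge2$, $1\le r\le d$, and $m\ge1$. The set $\mathcal D_{d,r}$ consists of the states on $\mathbb C^d$ of rank at most $r$. The constants $c,C>0$, and those implicit in $\asymp$, are universal.

Let $A\succeq0$ have positive eigenvalues $a_i$, and let $Y$ be Hermitian and supported on $\operatorname{supp}A$. In an eigenbasis of $A$, define

$$Q^{\rm B}_A(Y)=\sum_{i,j}\frac{2|Y_{ij}|^2}{a_i+a_j},\qquad Q^{\rm G}_A(Y)=\sum_{i,j}\frac{|Y_{ij}|^2}{\sqrt{a_ia_j}},\qquad Q^{\rm R}_A(Y)=\sum_{i,j}\frac{|Y_{ij}|^2}{a_i}.$$

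The forms are infinite on other $Y$. The Bures, geometric, and right-inverse divergences are $\chi^2_\bullet(\rho\|\sigma)=Q^\bullet_\sigma(\rho-\sigma)=Q^\bullet_\sigma(\rho)-1$. To treat small and large errors together, put

$$L_\bullet=\log(1+\chi^2_\bullet),\qquad L_{\max}(\rho\|\sigma)=\log\inf\{g:\rho\preceq g\sigma\}.$$

These are the measured, sandwiched, and Petz Rényi divergences of order two, and the max-relative entropy. They satisfy

$$L_{\rm B}\le L_{\rm G}\le L_{\rm R}\le L_{\max}.\tag{1}$$

None increases under partial trace (see [16]), and the last three are additive on tensor products.

**Definition 1.1 (Forecasting).** A learner measures $n$ copies of $\rho\in\mathcal D_{d,r}$ and returns the description of a state $\Sigma$ on $(\mathbb C^d)^{\otimes m}$, its *forecast*. In the *collective* model it may use any POVM on $\rho^{\otimes n}$. In the *one-copy* model it measures the copies in turn, adaptively, with only classical memory. Let $\mathcal E_\bullet$ be the infimum of the levels $L$ for which some learner satisfies

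$$\inf_{\rho\in\mathcal D_{d,r}}\mathbb P_\rho\{L_\bullet(\rho^{\otimes m}\|\Sigma)\le L\}\ge\tfrac23 .$$

Let $N_\bullet(\varepsilon)$ be the least $n$ for which $L=\varepsilon$ is achievable.

The rates depend on two parameters:

$$u=\begin{cases}rd/n&\text{(collective)},\\ r^2d/n&\text{(one-copy)},\end{cases}\qquad h=\min\Big\{\frac dr,\frac{rd}m\Big\}.$$

We work in the range $u\le1$, which up to constants is where ordinary tomography becomes possible.

**Theorem 1.2 (Minimax losses).** *Let $u\le1$, in either model. If $mu\le rd$, then*

$$\mathcal E_{\rm R}\asymp\mathcal E_{\max}\asymp m\log\big(1+(uh)^{1/2}\big),\qquad \mathcal E_{\rm G}\asymp m\log\big(1+(u^2h)^{1/3}\big),\qquad \mathcal E_{\rm B}\asymp\min\{\mathcal E_{\rm G},\mathcal E_{\rm G}^{3/2}\}.$$

*If $mu\ge rd$, all four are of order $rd\log(1+mu/(rd))$. The upper bounds are attained by mixtures of tensor powers.*

**Corollary 1.3 (Copy complexity).** *There is a universal $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\kappa=\min\{\sqrt m,r\}$, the collective complexities are*

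$$N_{\rm B}\asymp\frac{m\kappa\sqrt r\,d^{3/2}}{\varepsilon},\qquad N_{\rm G}\asymp\frac{m\kappa\sqrt r\,d^{3/2}}{\varepsilon^{3/2}},\qquad N_{\rm R}\asymp N_{\max}\asymp\frac{m\kappa^2d^2}{\varepsilon^2}.\tag{2}$$

*The one-copy complexities are $\Theta(r)$ times these.*

Indeed, the losses are nonincreasing in $n$, and are bounded below by a constant when $u=1$ or $mu\ge rd$. When they are small, the logarithms can be linearized. Substituting $h=d\kappa^2/(rm)$ gives (2).

**Theorem 1.4 (Independent forecasts).** *If the forecast must have the form $\sigma^{\otimes m}$, Corollary 1.3 holds with $\kappa$ replaced by $\sqrt m$.*

### 1.2 Duality and tensorization inequalities

Write $\mathcal J_A(H)=(AH+HA)/2$, so that $Q^{\rm B}_A(Y)=\operatorname{Tr}[Y\mathcal J_A^{-1}(Y)]$.

**Lemma 1.5 (Dual bounds).** *Let $Y$ be Hermitian and supported on $\operatorname{supp}A$. For every matrix $H$,*

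$$|\operatorname{Tr}H^*Y|^2\le Q_A^{\rm R}(Y)\operatorname{Tr}(AHH^*),\qquad |\operatorname{Tr}H^*Y|^2\le Q_A^{\rm G}(Y)\sqrt{\operatorname{Tr}(AHH^*)\operatorname{Tr}(AH^*H)}.$$

*Moreover, $Q^{\rm B}_A(Y)$ is the least $Q$ such that $(\operatorname{Tr}HY)^2\le Q\operatorname{Tr}(AH^2)$ for all Hermitian $H$. In particular, $A\preceq tA'$ implies $Q^{\rm B}_{A'}\le tQ^{\rm B}_A$.*

*Proof.* Apply Cauchy–Schwarz to $\sum\overline{H_{ij}}Y_{ij}$ with the weights defining each form. In the geometric case, apply it again to $\sum\sqrt{a_ia_j}|H_{ij}|^2$. In the Bures case, $H=\mathcal J_A^{-1}(Y)$ gives equality. □

**Lemma 1.6 (Tensor powers).** *For $\sigma>0$ and $\Delta=\rho-\sigma$,*

$$\chi^2_{\rm B}(\rho^{\otimes m}\|\sigma^{\otimes m})=\sum_{k=1}^m\binom mkQ^{\rm B}_{\sigma^{\otimes k}}(\Delta^{\otimes k})\le m\chi_{\rm B}^2(\rho\|\sigma)+\sum_{k\ge2}\frac{\big(m\chi^2_{\rm G}(\rho\|\sigma)\big)^k}{k!}.\tag{3}$$

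*Proof.* Use the Hoeffding-type expansion $\rho^{\otimes m}-\sigma^{\otimes m}=\sum_{S\ne\emptyset}Y_S$, where $Y_S=\Delta^{\otimes S}\otimes\sigma^{\otimes S^c}$. The operator $\mathcal J_{\sigma^{\otimes m}}^{-1}(Y_S)$ equals $\mathcal J^{-1}_{\sigma^{\otimes S}}(\Delta^{\otimes S})\otimes\mathrm I$. Its trace against $Y_{S'}$ vanishes unless $S'\subseteq S$, because $\operatorname{Tr}\Delta=0$. By symmetry, distinct terms are orthogonal. The inequality follows from $Q^{\rm B}\le Q^{\rm G}$ and the multiplicativity of $Q^{\rm G}$. □

## 2 Volumes of many-copy loss balls

In this section $s=d-r$ and $q=rs$, and we assume that $r=1$ or $s\ge2r$. Then $d\le2s$ and $s-r+1\ge s/2$. For $X\in\mathbb C^{s\times r}$, let

$$P_X=\begin{pmatrix}\mathrm I\\X\end{pmatrix}(\mathrm I+X^*X)^{-1}\begin{pmatrix}\mathrm I\\X\end{pmatrix}^*,\qquad\rho_X=P_X/r,\qquad\mathcal B_w=\{X:\|X\|_{\rm op}^2\le w\}.$$

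Volume means Lebesgue measure on $\mathbb C^{q}$. A Frobenius ball of squared radius $t$ has volume $(\pi t)^q/q!\le(\pi et/q)^q$.

### 2.1 Excitation sectors

Let $\mathcal H_j\subset(\mathbb C^r\oplus\mathbb C^s)^{\otimes m}$ be spanned by the tensors with $j$ factors in $\mathbb C^s$ and the others in $\mathbb C^r$. Let $\Pi_j$ project onto it. Fix $1\le k\le m$ and define

$$F(X)=\Pi_k\begin{pmatrix}\mathrm I\\X\end{pmatrix}^{\otimes m}:\mathcal H_0\to\mathcal H_k,\qquad B_X=\big[(\mathrm I+X^*X)^{-1}\big]^{\otimes m}.$$

The entries of $F$ are homogeneous holomorphic polynomials of degree $k$. Expanding the tensor power gives

$$\Pi_k\rho_X^{\otimes m}\Pi_0=r^{-m}FB_X,\qquad\Pi_k\rho_X^{\otimes m}\Pi_k=r^{-m}FB_XF^*,\qquad F^*F=\sum_{|S|=k}(X^*X)^{\otimes S}\otimes\mathrm I.\tag{4}$$

A unitary $V\in U(s)$ acts on $\mathcal H_k$ by $\widetilde V=(\mathrm I\oplus V)^{\otimes m}$, and $F(VX)=\widetilde VF(X)$. We call an operator on $\mathcal H_k$ *invariant* if it commutes with this action. Below, $G$ is an $s\times r$ matrix of independent standard complex Gaussians.

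**Lemma 2.1 (Orbit averages).** *If $f$ is a homogeneous holomorphic polynomial of degree $k$ and $X\in\mathcal B_w$, then for Haar $V\in U(s)$,*

$$\mathbb E|f(VX)|^2\le(2w/s)^k\,\mathbb E|f(G)|^2.$$

*Proof.* Absorb the right singular vectors of $X$ into $f$, which leaves $\mathbb E|f(G)|^2$ unchanged. Then $VX$ has the law of $U\operatorname{diag}(x_i)$, where $U$ is a Haar isometry and $x_i^2\le w$. Split $f=\sum_bf_b$, with $f_b$ of degree $b_i$ in column $i$. The law of $U$ is invariant under column phases, so

$$\mathbb E|f(U\operatorname{diag}(x_i))|^2=\sum_b\mathbb E|f_b(U)|^2\prod_ix_i^{2b_i}\le w^k\sum_b\mathbb E|f_b(U)|^2.$$

In the QR decomposition $G=UR$, the isometry and the entries of $R$ are independent. The entries above the diagonal are standard complex Gaussians, and $R_{ii}^2\sim\mathrm{Gamma}(s-i+1)$. Averaging the holomorphic function $f(UR)$ over the former gives $f(U\operatorname{diag}(R_{ii}))$. By Jensen's inequality,

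$$\mathbb E|f(G)|^2\ge\sum_b\mathbb E|f_b(U)|^2\prod_i\mathbb ER_{ii}^{2b_i}\ge(s/2)^k\sum_b\mathbb E|f_b(U)|^2.\qquad\square$$

For an integer $\ell\ge r$, let $\Lambda$ project onto the Schur–Weyl components of $(\mathbb C^d)^{\otimes m}$ whose diagram $\lambda$ has at most $r$ rows and satisfies $\lambda_1<\ell$. It belongs to the group algebra of the permutations, so it commutes with every $\Pi_j$.

**Lemma 2.2 (A Gaussian moment).** *We have $\mathbb E\,F(G)\Lambda F(G)^*\preceq(3\ell)^k\,\mathrm I$.*

*Proof.* Let $E_{xy}$ be the sum of $|x\rangle\langle y|$ over the $m$ factors. Use indices $a$ for $\mathbb C^r$ and $i$ for $\mathbb C^s$. The $E_{ia}$ commute with one another and with $\Lambda$, and $F(G)=\frac1{k!}(\sum G_{ia}E_{ia})^k\Pi_0$. Wick's formula gives

$$\mathbb E\,F(G)\Lambda F(G)^*=\frac1{k!}\Phi^k(\Lambda\Pi_0),\qquad\Phi(Y)=\sum_{i,a}E_{ia}YE_{ai}.$$

Also $\Phi(\Lambda\Pi_{j-1})=\Lambda\Pi_jK$, where $K=\sum_{i,a}E_{ia}E_{ai}$.

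Let $\operatorname{ct}(\lambda)$ be the sum, over the boxes of $\lambda$, of the column index minus the row index. The Casimir operator $\mathcal C_N=\sum_{x,y}E_{xy}E_{yx}$ of $U(N)$ acts on the representation $\lambda$ as $N|\lambda|+2\operatorname{ct}(\lambda)$. On $\mathcal H_j$, the commutation relations give

$$\mathcal C_d=\mathcal C_r+\mathcal C_s+2K+s(m-j)-rj.$$

A $U(r)\times U(s)$ component $(\alpha,\beta)$ of $\lambda$ lying in $\mathcal H_j$ has $|\alpha|=m-j$, $|\beta|=j$, and $\alpha,\beta\subseteq\lambda$, by the Littlewood–Richardson rule. On such a component in the range of $\Lambda$,

$$K=rj+\big(\operatorname{ct}(\lambda)-\operatorname{ct}(\alpha)\big)-\operatorname{ct}(\beta)\le rj+\ell j+rj\le3\ell j.$$

Thus $\Phi(\Lambda\Pi_{j-1})\preceq3\ell j\,\Lambda\Pi_j$. Since $\Phi$ is positive, we may iterate this from $j=1$ to $k$. □

These two estimates produce a test that responds to $F(X)$ but receives little weight from any invariant operator.

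**Lemma 2.3 (A test for a large rotation).** *Let $0<\theta\le1$, $X\in\mathcal B_w$, $\|X\|_{\rm F}^2\ge\theta rw$, and $T=\binom mkw^k$. There is a contraction $H:\mathcal H_0\to\mathcal H_k$ such that, for every invariant $A\succeq0$,*

$$r^{-m}\operatorname{Tr}H^*F(X)\ge\tfrac12\theta^k\sqrt T,\qquad\operatorname{Tr}(AHH^*)\le\frac{\operatorname{Tr}A}T\Big(\frac{Cw}{\theta h}\Big)^k.$$

*Proof.* Take $\ell=\lceil\max\{r,8em/(\theta r)\}\rceil\le Cd/(\theta h)$ and $H=F(X)\Lambda/\sqrt T$. This is a contraction by (4). Applying Lemma 2.1 to the matrix elements of $F\Lambda$, and then Lemma 2.2, gives

$$\mathbb E_V\widetilde VHH^*\widetilde V^*\preceq T^{-1}(6w\ell/s)^k\,\mathrm I.$$

This proves the second inequality.

For the first, (4) shows that $r^{-m}F^*F=\binom mk(\|X\|_{\rm F}^2/r)^k\,\omega$. Here $\omega$ is a mixture of product states on $\mathcal H_0$ whose factors are all at most $\mathrm I/(\theta r)$. It therefore suffices to prove $\operatorname{Tr}(\omega\Lambda)\ge1/2$.

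We use a comparison with symmetric projectors that also appears in [12]. Let $P_S$ symmetrize the factors in $S$. The operator $\sum_{|S|=\ell}P_S$ is central in the group algebra, hence scalar on each component $\lambda$. It dominates $\sum_{|S|=\ell}|1\rangle\langle1|^{\otimes S}$, which equals $\binom{\lambda_1}\ell$ on a vector of weight $\lambda$. Only diagrams with at most $r$ rows occur in $\mathcal H_0$, so $\mathrm I-\Lambda\preceq\sum_{|S|=\ell}P_S$ there. Consequently

$$1-\operatorname{Tr}(\omega\Lambda)\le\binom m\ell\binom{r+\ell-1}\ell(\theta r)^{-\ell}\le\Big(\frac{4em}{\ell\theta r}\Big)^\ell\le\frac12.\qquad\square$$

### 2.2 Complex symmetrization and successful volumes

A set is *balanced* if it is closed under multiplication by complex numbers of modulus at most one. We need the following case of Berndtsson's theorem [2, Theorems 1.1 and 1.2]. If $\Omega\subset\mathbb C^N\times\mathbb C^q$ is a pseudoconvex domain whose nonempty fibres $\Omega_t$ are bounded and balanced, then $-\log\operatorname{vol}\Omega_t$ is plurisubharmonic in $t$.

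**Lemma 2.4 (Invariant blocks maximize volume).** *Let $\phi(A,Z)$ be a finite, jointly convex function of a Hermitian $A$ on $\mathcal H_k$ and a map $Z:\mathcal H_0\to\mathcal H_k$. Suppose that $\phi$ is unchanged by $Z\mapsto e^{it}Z$ and by $(A,Z)\mapsto(\widetilde VA\widetilde V^*,\widetilde VZ)$, and that $\phi(A,0)\le0$ for $A\succeq0$. For $w,\delta>0$, put*

$$\mathcal K_A=\{X:\|X\|_{\rm op}^2<w,\ \phi(A,F(X))<\delta\}.$$

*If $A\succeq0$ and $\bar A=\mathbb E_V\widetilde VA\widetilde V^*$, then $\operatorname{vol}\mathcal K_A\le\operatorname{vol}\mathcal K_{\bar A}$.*

*Proof.* Convexity and phase invariance give $\phi(A,zZ)\le\phi(A,Z)$ for $|z|\le1$. Since $F$ is homogeneous, $\mathcal K_A$ is balanced. It is nonempty exactly on the open convex set $\{A:\phi(A,0)<\delta\}$, which contains all $A\succeq0$.

Let $\Omega=\{(A+iA',X):A,A'\text{ Hermitian},\ X\in\mathcal K_A\}$. This connected set is the preimage of an open convex set under the holomorphic map $(t,X)\mapsto(t,X,F(X))$, so it is pseudoconvex. By Berndtsson's theorem, $-\log\operatorname{vol}\mathcal K_A$ is plurisubharmonic in $A+iA'$. It does not depend on $A'$, and is therefore convex in $A$. Conjugating $A$ by $\widetilde V$ replaces $\mathcal K_A$ by $V\mathcal K_A$ and preserves its volume. Jensen's inequality finishes the proof. □

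The three divergences can now be treated together. Assign them the exponents

$$(\nu,\mu)=(3,1)\ \text{ for B},\qquad(3,2)\ \text{ for G},\qquad(2,1)\ \text{ for R}.$$

**Theorem 2.5 (Volumes of loss balls).** *For each $0<\theta\le1$ there is $0<c_\theta\le1$, depending only on $\theta$, with the following property. Suppose that $0<w\le1/4$, $1\le k\le m$, and*

$$\varepsilon^\mu\min\{1,\varepsilon\}\le e^{-36mw}\Big(\frac{c_\theta\,m\,(w^{\nu-1}h)^{1/\nu}}k\Big)^{\nu k}.\tag{5}$$

*Then every state $\Sigma$ on $(\mathbb C^d)^{\otimes m}$ satisfies*

$$\operatorname{vol}\{X\in\mathcal B_w:\chi^2_\bullet(\rho_X^{\otimes m}\|\Sigma)\le\varepsilon\}\le(18\pi e\,\theta w/s)^q.$$

*Proof.* Assume the set is nonempty. Apply a unitary of $\mathbb C^d$ that moves one of its subspaces to the origin of the chart, and rotate $\Sigma$ accordingly. The largest principal angle between two of the subspaces is at most $2\arctan\sqrt w$. Their new coordinates therefore form a set $\mathcal S\ni0$ on which $\|X\|^2_{\rm op}<9w$. The unitarily invariant measure has density proportional to $\det(\mathrm I+X^*X)^{-d}$ [1, Lemma 2.1]. Hence the original volume is at most $(1+w)^{rd}\operatorname{vol}\mathcal S\le2^q\operatorname{vol}\mathcal S$.

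Put $A=\Pi_k\Sigma\Pi_k$. Since $\Pi_k\rho_0^{\otimes m}=0$, the Bures bound of Lemma 1.5 with $H=\Pi_k$ gives $(\operatorname{Tr}A)^2\le\varepsilon\operatorname{Tr}A$. Thus $\operatorname{Tr}A\le\min\{1,\varepsilon\}$.

Fix $X\in\mathcal S$ and let $Y=\rho_X^{\otimes m}-\rho_0^{\otimes m}$. The triangle inequality gives $Q^\bullet_\Sigma(Y)\le4\varepsilon$, and the $(k,0)$ and $(k,k)$ blocks of $Y$ are those in (4). With $b=e^{9mw}$, we have $B_X\succeq\mathrm I/b$. For a contraction $H:\mathcal H_0\to\mathcal H_k$, write $g=r^{-m}|\operatorname{Tr}H^*F(X)|$. We claim that

$$g^{2\nu-2}\le\Gamma\operatorname{Tr}(AHH^*),\qquad\Gamma=16\,\varepsilon^\mu e^{36mw}.\tag{6}$$

For R and G, use the contraction $H'=HB_X^{-1}/b$ in Lemma 1.5. It satisfies $|\operatorname{Tr}H'^*Y|=g/b$, $H'H'^*\preceq HH^*$, and $\operatorname{Tr}(\Sigma H'^*H')\le1$, which gives (6). For B, Cauchy–Schwarz on the $r^m$-dimensional space $\mathcal H_0$, followed by Lemma 1.5 with the test $HH^*$, gives

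$$g^2\le r^{-m}\operatorname{Tr}(HH^*FF^*)\le b\operatorname{Tr}(HH^*Y)\le b\sqrt{4\varepsilon\operatorname{Tr}(AHH^*)}.$$

This proves the claim.

Now apply Lemma 2.4, with $9w$ in place of $w$, to

$$\phi(A,Z)=\max_{\|H\|_{\rm op}\le1}\Big\{\big|r^{-m}\operatorname{Tr}H^*Z\big|^{2\nu-2}-\Gamma\operatorname{Tr}(AHH^*)\Big\},\qquad\delta=\tfrac12\big(\tfrac12\theta^k\sqrt T\big)^{2\nu-2},$$

where $T=\binom mk(9w)^k$. The function $\phi$ is a maximum of convex functions and has the required symmetries. By (6), $\mathcal S\subseteq\mathcal K_A$.

Suppose $\|X\|_{\rm op}^2<9w$ and $\|X\|_{\rm F}^2\ge9\theta rw$. Lemma 2.3 gives

$$\phi(\bar A,F(X))\ge2\delta-\frac{\Gamma\min\{1,\varepsilon\}}T\Big(\frac{9Cw}{\theta h}\Big)^k.$$

The subtracted term is at most $\delta$ provided

$$\varepsilon^\mu\min\{1,\varepsilon\}\,e^{36mw}\le2^{-9}\theta^{4k}\,T^\nu\Big(\frac{\theta h}{9Cw}\Big)^k.$$

Since $T\ge(9mw/k)^k$, this follows from (5) for small enough $c_\theta$. Then $X\notin\mathcal K_{\bar A}$. So $\mathcal K_{\bar A}$ lies in the Frobenius ball of squared radius $9\theta rw$, whose volume is at most $(9\pi e\theta w/s)^q$. □

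## 3 Posterior concentration and the forecasting lower bounds

Restrict the input to rank $r'=\max\{1,\min\{r,\lfloor d/3\rfloor\}\}$. Then $r/5\le r'\le r$, and $r'$ meets the assumption of Section 2. Passing from $r$ to $r'$ does not increase $u$, and changes $u$, $h$, and $rd$ by bounded factors. It thus suffices to prove (7) and (8) below under that assumption, and we again write $r$ for $r'$.

### 3.1 From volume to success probability

For a density $f$, let $\mathcal I(f)=4\int\|\nabla\sqrt f\|^2$. We use three facts from [1, Section 3] about the family $\rho_X$ with $r\le s$. Estimates of the first two kinds also appear in [12].

1. There is a prior $\pi$ supported on $\mathcal B_{1/4}$ with $\sqrt\pi\in H^1$ and $\mathcal I(\pi)\le Crs^2$ [1, Lemma 3.4].
2. The Fisher matrix $\mathcal F_X$ of the transcript has trace at most $8ns$ in the collective model and at most $4ns/r$ in the one-copy model [1, Lemma 3.5].
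3. For a prior with compactly supported $H^1$ square root, the posterior $f$ almost surely has the same regularity, and $\mathbb E\,\mathcal I(f)=\mathcal I(\pi)+\mathbb E\operatorname{Tr}\mathcal F_X$ [1, Lemma 3.2 and Section 3.2].

**Lemma 3.1 (Success bound).** *Let $0<w\le\min\{u,1/4\}$. Suppose each possible output succeeds on a subset of $\mathcal B_w$ of volume at most $v$. Then the worst-case success probability is at most $C(v^{1/q}s/w)^{1/2}$.*

*Proof.* Dilate the prior onto $\mathcal B_w$. Both Fisher bounds are at most $16rs^2/u$, so $\mathbb E\,\mathcal I(f)\le Crs^2/w$. Put $p=2q$. The isoperimetric form of the Sobolev inequality gives $\|f\|_{p/(p-1)}\le\|\nabla f\|_1/(2\sqrt p)$, because the unit ball of $\mathbb R^p$ has volume at least $(2/\sqrt p)^p$. Cauchy–Schwarz gives $\|\nabla f\|_1\le\sqrt{\mathcal I(f)}$. By Hölder's inequality, a set of volume $v$ has posterior mass at most $v^{1/p}\sqrt{\mathcal I(f)/(4p)}$. Average over the transcript. □

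### 3.2 Choosing the excitation sector

Put $\bar u=\min\{u,h\}$, $\xi=(\bar u^{\nu-1}h)^{1/\nu}$, and $\Xi=m\log(1+\xi)$. We prove that, whenever $u\le1$,

$$\mathcal E_\bullet\ge c\min\{\Xi,\ \Xi^{\nu/(\mu+1)}\}.\tag{7}$$

Fix a universal $\theta$ so small that the volume in Theorem 2.5, inserted in Lemma 3.1, gives success probability below $2/3$. Then $\mathcal E_\bullet\ge\log(1+\varepsilon)$ whenever (5) holds for some $k$ and some $w\le\min\{u,1/4\}$.

Take $w=c_1\bar u$ and $\zeta=c_\theta c_1^{2/3}\xi/e$, where the constant $c_1\le1/4$ satisfies $72c_1\le c_\theta c_1^{2/3}/e$. Since $\bar u\le\min\{1,\xi\}$, we have $36w\le\frac12\min\{1,\zeta\}$. The right side of (5) is therefore at least

$$e^{-m\min\{1,\zeta\}/2}\,(em\zeta/k)^{\nu k}.$$

If $m\zeta<1$, take $k=1$. Then (5) holds with $\varepsilon=(m\zeta)^{\nu/(\mu+1)}<1$.

If $m\zeta\ge1$, take $k=\lfloor m\min\{1,\zeta\}\rfloor\ge\frac m2\min\{1,\zeta\}$. The last display is at least $(e\max\{1,\zeta\})^k$, so (5) holds with $\varepsilon=(e\max\{1,\zeta\})^{k/2}$. For this value, $\log\varepsilon\ge\frac m4\log(1+\zeta)$.

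As $\zeta$ is a fixed multiple of $\xi$, both cases give (7). When $mu\le rd$ we have $\bar u=u$, so (7) and (1) prove the lower bounds of Theorem 1.2 in that range.

### 3.3 Long horizons

Suppose $mu\ge rd$. Then $h=rd/m\le u\le1$, and (7) gives $\mathcal E_{\rm B}\ge c\,rd$. To complete the lower bounds it is enough to show

$$\mathcal E_{\rm B}\ge q\log\frac{c\,mu}{rd}.\tag{8}$$

O'Donnell and Wright [13, Theorem 1.2] give a measurement of $m$ copies whose output satisfies $\mathbb E\|\widehat\rho-\rho\|_{\rm F}^2\le4d/m$. Let $M_X$ be its POVM element for the event $\|\widehat\rho-\rho_X\|_{\rm F}^2\le12d/m$. Then $\operatorname{Tr}(M_X\rho_X^{\otimes m})\ge2/3$. If $L_{\rm B}(\rho_X^{\otimes m}\|\Sigma)\le L$, Lemma 1.5 with $Y=\rho_X^{\otimes m}$ gives $\operatorname{Tr}(\Sigma M_X)\ge\frac49e^{-L}$.

For $X,X'\in\mathcal B_{1/4}$,

$$\|P_X-P_{X'}\|_{\rm F}\ge\|(\mathrm I-P_{X'})P_X\|_{\rm F}=\big\|(\mathrm I+X'X'^*)^{-1/2}(X-X')(\mathrm I+X^*X)^{-1/2}\big\|_{\rm F}\ge\tfrac45\|X-X'\|_{\rm F}.$$

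Each outcome $\widehat\rho$ therefore belongs to the event for a set of $X$ of squared diameter at most $Cr^2d/m$. Such a set has volume at most $(Cr/m)^q$. Fubini's theorem gives $\int_{\mathcal B_{1/4}}\operatorname{Tr}(\Sigma M_X)\,dX\le(Cr/m)^q$. Thus $\Sigma$ succeeds on a set of volume at most $\frac94e^L(Cr/m)^q$, and Lemma 3.1 with $w=u/4$ proves (8).

## 4 Pure states: a correlated forecast

Let $v\in\mathbb C^D$ be a unit vector, $D\ge2$. The symmetric subspace of $(\mathbb C^D)^{\otimes m}$ splits according to the number $k$ of factors orthogonal to $v$. Write $\Pi_k^{v}$ for the corresponding projector, whose rank is $\binom{D+k-2}k$. For $0<z<1$, define

$$\Sigma_{v,z}=\frac1{Z(z)}\sum_{k=0}^mz^k\,\Pi^v_k,\qquad Z(z)=\sum_{k=0}^m\binom{D+k-2}kz^k\le(1-z)^{-D}.$$

By Wick's formula, $\Sigma_{v,z}$ is proportional to $\mathbb E(gg^*)^{\otimes m}$ for a complex Gaussian $g$ of covariance $vv^*+z(\mathrm I-vv^*)$. It is therefore a mixture of tensor powers. An independent forecast spreads its one-excitation mass over $m(D-1)$ directions, whereas this one uses only the $D-1$ directions that a pure tensor power can reach.

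**Proposition 4.1 (Losses of the correlated forecast).** *Let $0<u\le1$, put $h=D/m$, and let $\psi$ be a unit vector with $t=1-|\langle v,\psi\rangle|^2\le C_1u$. Each of the following bounds on the loss of $(\psi\psi^*)^{\otimes m}$ from $\Sigma_{v,z}$ holds for some $z$ depending only on $u,m,D$. The constants depend only on $C_1$.*

1. *If $u\le h$, then $L_{\max}\le Cm\log(1+(uh)^{1/2})$.*
2. *If $u\le h$, then $L_{\rm G}\le Cm\log(1+(u^2h)^{1/3})$.*
3. *If $y=m^{3/2}u\sqrt h\le1$, then $L_{\rm B}\le Cy$.*
4. *If $u\ge h$, then $L_{\max}\le CD\log(1+u/h)$.*

*Proof.* The vector $\psi^{\otimes m}$ has binomial weights on the sectors. With $J,J'$ independent $\mathrm{Bin}(m,t)$ variables, the definitions give

$$e^{L_{\max}}=Z\,(1-t+t/z)^m,\qquad e^{L_{\rm G}}=Z\,(1-t+t/\sqrt z)^{2m},\qquad e^{L_{\rm B}}=Z\,\mathbb E\frac2{z^J+z^{J'}}.$$

For $z\le1/2$, put $z'=z/(1+hz)$. Since $Z(z)\le(z/z')^mZ(z')$,

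$$\log Z(z)\le m\log(1+hz)+2Dz'\le3m\log(1+hz).$$

The choices $z=\frac12(u/h)^{1/2}$ and $z=\frac12(u/h)^{2/3}$ prove parts 1 and 2.

For part 3, note that $y=mu\sqrt D$, and take $z=y/(2D)$, so that $Z\le e^y$. The weight $2/(z^J+z^{J'})$ is one if both variables vanish, at most two if one does, and always at most $z^{-(J+J')/2}$. Hence

$$\mathbb E\frac2{z^J+z^{J'}}\le1+2mt+\big((1+t/\sqrt z)^m-1\big)^2\le1+Cy,$$

because $mt/\sqrt z\le C_1\sqrt{2y}$.

For part 4, take $1-z=h/(2u)$. Then $L_{\max}\le D\log(2u/h)+mt(1-z)/z\le D\log(2u/h)+C_1D$. □

## 5 Upper-bound constructions for mixed states

The measurements do not depend on $m$. They supply one of two estimates of $\rho$, from which the forecast is computed.

**Proposition 5.1 (Estimates of one copy).** *Let $u\le1$ and $\eta=u/r$. In either model, each of the following can be obtained from $n$ copies with probability at least $2/3$:*

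*(a) a state $\widehat\rho\in\mathcal D_{d,r}$ whose error $\Delta=\rho-\widehat\rho$ satisfies*

$$Q^{\rm B}_{\widehat\rho+\eta\mathrm I}(\Delta)+r\|\Delta\|_{\rm F}^2\le Cu;\tag{9}$$

*(b) a matrix $M\succeq\rho$ with $\operatorname{Tr}M\le(1+C\sqrt{d\eta})^2$.*

The next two subsections prove this. In the collective model it is closely related to the relative-error bound of [15, Theorem 1.3].

### 5.1 The collective estimator

Here $\eta=d/n$. Identify purifications of $\rho$ with matrices $W\in\mathbb C^{d\times r}$ satisfying $WW^*=\rho$. The random purification channel [19, 14] maps $\rho^{\otimes n}$, for every $\rho\in\mathcal D_{d,r}$, to the average of $|WU\rangle\langle WU|^{\otimes n}$ over Haar $U\in U(r)$. We may therefore condition on holding $n$ copies of one purification $W$.

Measure with the POVM $|g\rangle\langle g|^{\otimes n}/n!$ relative to standard complex Gaussian measure, a form of the covariant measurement [9]. The outcome has the law of $\xi W+G-\langle W,G\rangle W$, where $|\xi|^2\sim\mathrm{Gamma}(n+1)$ and $G$ is a standard $d\times r$ Gaussian matrix. We have $\mathbb E(|\xi|-\sqrt n)^2\le3$ and $\mathbb E\|G\|_{\rm op}\le C\sqrt d$. After absorbing the phase of $\xi$ into $W$, it follows that $\|g/\sqrt n-W\|_{\rm op}\le C\sqrt\eta$ with probability at least $2/3$.

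Let $V$ be a nearest point to $g/\sqrt n$, in operator norm, on the Frobenius unit sphere. Then $E=W-V$ satisfies $\|E\|_{\rm op}^2\le C\eta$. Output $\widehat\rho=VV^*$, so that $\Delta=EV^*+VE^*+EE^*$.

For Hermitian $H$ we have $|\operatorname{Tr}H(EV^*+VE^*)|\le2\|E\|_{\rm F}\sqrt{\operatorname{Tr}\widehat\rho H^2}$. Lemma 1.5 therefore gives

$$Q^{\rm B}_{\widehat\rho+\eta\mathrm I}(\Delta)\le8\|E\|_{\rm F}^2+2\|EE^*\|_{\rm F}^2/\eta\le Cr\eta.$$

Also $\|\Delta\|_{\rm F}=\|EW^*+VE^*\|_{\rm F}\le2\|E\|_{\rm op}$, which completes (a). For (b), use

$$\rho\preceq(1+\gamma)VV^*+(1+1/\gamma)C\eta\,\mathrm I,\qquad\gamma=\sqrt{d\eta}.$$

### 5.2 The one-copy estimator

We first estimate a regularized version of $\rho$ to relative accuracy. The concentration step follows the analysis of the uniform POVM in [8].

**Lemma 5.2 (Relative estimate).** *For $0<\lambda\le1$ and $0<\gamma\le1/2$, one-copy measurements on $O(rd/(\lambda\gamma^2))$ copies give, with probability at least $0.9$, a matrix $\tau$ with*

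$$(1-\gamma)(\rho+\lambda\mathrm I)\preceq\tau\preceq(1+\gamma)(\rho+\lambda\mathrm I).$$

*Proof.* Suppose first that we know $\tau_0$ with $\frac12(\rho+\lambda\mathrm I)\preceq\tau_0\preceq3(\rho+\lambda\mathrm I)$. Then $K=\sqrt{\lambda/2}\,\tau_0^{-1/2}$ is a contraction, and $R=K\rho K$ has trace at most $r\lambda$. Measure each copy with the elements $d\,Kvv^*K\,dv$, where $dv$ is uniform on unit vectors, together with $\mathrm I-K^2$. Record $Y=(d+1)vv^*-\mathrm I$ on outcome $v$, and $Y=0$ otherwise. Then $\mathbb EY=R$.

For a unit vector $x$, the uniform moments satisfy $\int(d|\langle x,v\rangle|^2)^p\,dv\le p!$. With Hölder's inequality this gives $\mathbb E|x^*Yx|^p\le C^pp!\operatorname{Tr}R$. For the mean $\overline Y$ of $N$ records, Bernstein's inequality yields

$$\mathbb P\{|x^*(\overline Y-R)x|>t\}\le2\exp\big(-cNt^2/(r\lambda+t)\big).$$

Take a union bound over a $1/4$-net of size $9^{2d}$. With $N=O(r(d+\log(1/\delta))/(\lambda\gamma^2))$, we obtain $\|\overline Y-R\|_{\rm op}\le\gamma\lambda/6$ except with probability $\delta$. The matrix $\tau=K^{-1}\overline YK^{-1}+\lambda\mathrm I$ then has error between $-\gamma\tau_0/3$ and $\gamma\tau_0/3$, as required.

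Run this step at the scales $2^j\lambda$, with $j$ decreasing to zero from the value at which $2^j\lambda\in[1,2)$. At the first scale, $\tau_0=2^j\lambda\mathrm I$ is valid. Each accurate output is a valid $\tau_0$ for the next scale. Allow failure probability $2^{-j}/20$ at scale $j$, and stop if $K$ fails to be a contraction. The total cost is at most $\sum_jCr(d+j)/(2^j\lambda\gamma^2)=O(rd/(\lambda\gamma^2))$. □

Here $\eta=rd/n$. It suffices to prove Proposition 5.1 with $O(rd/\eta)$ copies whenever $\eta\le1$ and $r\eta=O(1)$. Indeed, we can then run the procedure at a constant multiple of $\eta$, which changes only the constants, by Lemma 1.5. If that multiple exceeds one, then $r$ and $1/u$ are bounded, and $M=\mathrm I$ and any $\widehat\rho$ suffice.

For (b), take $\lambda=\max\{1/d,\eta\}$, $\gamma=\frac12\sqrt{\eta/\lambda}$, and $M=\tau/(1-\gamma)-\lambda\mathrm I$. Then $M\succeq\rho$ and $\operatorname{Tr}M\le1+4\gamma(1+d\lambda)\le1+4\sqrt{d\eta}+4d\eta$.

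For (a), take $\lambda=\eta$ and $\gamma=1/2$. Work in an eigenbasis $e_1,\dots,e_d$ of $\tau$, with eigenvalues $\tau_1\ge\dots\ge\tau_d\ge\eta/2$. The compression of $\rho$ to the indices $j\ge i$ has rank at most $r$ and norm at most $2\tau_i$. Also $\tau_i\le3\eta/2$ for $i>r$. Thus

$$\sum_{j\ge i}\rho_{jj}\le2r\tau_i,\qquad\sum_{i,j>r}|\rho_{ij}|^2\le9r\eta^2,\qquad\sum_{i\le r}\tau_i\le\tfrac32(1+r\eta).\tag{10}$$

Measure $N=\lceil rd/\eta\rceil$ fresh copies with the elements

$$\tfrac18\,zz^*,\qquad z=e_i/\sqrt d+\omega e_j/\sqrt r,\qquad i\le r,\quad j\ge i,\quad\omega^4=1.$$

Their sum is at most $\mathrm I$, so one more element completes a POVM. If $\widehat p_{ij\omega}$ are the observed frequencies, then $\widetilde\rho_{ij}=2\sqrt{rd}\sum_\omega\bar\omega\,\widehat p_{ij\omega}$ is unbiased for $\rho_{ij}$. Its variance is at most $2(r\rho_{ii}+d\rho_{jj})/N$. By (10), the variances in row $i$ sum to at most $8\eta\tau_i$.

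Take real parts on the diagonal, extend $\widetilde\rho$ to a Hermitian matrix, and set the block $i,j>r$ to zero. For the norm defined by $\|Y\|_*^2=Q^{\rm B}_\tau(Y)+r\|Y\|^2_{\rm F}$, these estimates and (10) give $\mathbb E\|\widetilde\rho-\rho\|_*^2\le Cr\eta$.

Let $\widehat\rho$ be a nearest point to $\widetilde\rho$ in $\{\rho'\in\mathcal D_{d,r}:\tau\preceq\frac32(\rho'+\eta\mathrm I)\}$. This compact set contains $\rho$, so the error at most doubles. Lemma 1.5 and Markov's inequality now give (9). This proves Proposition 5.1.

### 5.3 Independent forecasts

We prove the upper bounds of Theorem 1.2 with $d/r$ in place of $h$, for every $m$, using outputs $\sigma^{\otimes m}$. This covers $m\le r^2$ and gives the upper bounds of Theorem 1.4.

For $L_{\max}$, and hence $L_{\rm R}$, take $\sigma=M/\operatorname{Tr}M$. The loss is at most $2m\log(1+C\sqrt{ud/r})$.

For the other losses, put $x=u\sqrt{d/r}$. Let $\widehat P$ be the support projector of $\widehat\rho$, and for $a>0$ set

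$$A=\widehat\rho+\eta\widehat P+\frac ad\,\mathrm I,\qquad\sigma=A/\operatorname{Tr}A.$$

**Lemma 5.3 (Regularization).** *Under (9),*

$$\chi^2_{\rm B}(\rho\|\sigma)\le C(1+a)\Big(a+\frac{x^2}a\Big),\qquad\chi^2_{\rm G}(\rho\|\sigma)\le C(1+a)\Big(a+\frac{x^2}a+\frac x{\sqrt a}\Big).$$

*Proof.* Let $t=\operatorname{Tr}A\le2+a$. Expanding either form gives $\chi^2(\rho\|\sigma)=tQ_A(\rho-A)-(t-1)^2$, as in [1, Lemma 5.2]. Moreover $Q_A(A-\widehat\rho)\le u+a$, and $u\le x\le a+x^2/a$. It remains to bound $Q_A(\Delta)$.

Let $p_i$ be the eigenvalues of $\widehat\rho$ and put $\omega_{ij}=\max\{p_i,p_j\}+\eta$. By (9), $\sum|\Delta_{ij}|^2/\omega_{ij}\le Cu$. The block of $\Delta$ on $\ker\widehat\rho$ thus has squared Frobenius norm at most $Cu\eta$, and contributes at most $Cx^2/a$ to either form.

For every other entry, one of the two eigenvalues of $A$ is at least $\omega_{ij}$ and the other is at least $a/d$. These entries contribute at most $Cu$ to $Q_A^{\rm B}$. By Cauchy–Schwarz and (9), their contribution to $Q_A^{\rm G}$ is at most $\sqrt{d/a}\,\|\Delta\|_{\rm F}\sqrt{Cu}\le Cx/\sqrt a$. □

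The choice $a=x^{2/3}$ and additivity give $L_{\rm G}\le Cm\log(1+x^{2/3})$.

For the Bures loss, put $y=m^{3/2}x$. If $y\ge1$, the required bound follows from $L_{\rm B}\le L_{\rm G}$. If $y\le1$, we need $L_{\rm B}\le Cy$. Take $a=y/m$. Lemma 5.3 gives $m\chi_{\rm B}^2\le Cy$ and $m\chi^2_{\rm G}\le C\sqrt y$, and (3) finishes the proof.

### 5.4 Correlated forecasts by purification

Let $m\ge r^2$, so that $h=rd/m$. This includes the range $mu\ge rd$.

We use the Bures metric $\mathsf b(A,B)=\min_U\|A^{1/2}-B^{1/2}U\|_{\rm F}$ on positive semidefinite matrices. For matrices of equal trace it satisfies $\mathsf b(A,B)^2\le Q^{\rm B}_B(A-B)$, by [1, Lemma 1.4] and scaling. Let $P$ project onto the sum of the supports of $\rho$ and $\widehat\rho$. It has rank at most $2r$ and commutes with both states. By (9),

$$\mathsf b(\rho,\widehat\rho)\le\mathsf b(\rho+\eta P,\widehat\rho+\eta P)+2\sqrt{2r\eta}\le C\sqrt u.$$

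Choose a purification $v\in\mathbb C^d\otimes\mathbb C^r$ of $\widehat\rho$. By Uhlmann's theorem, $\rho$ has a purification $\psi$ in the same space with $1-|\langle v,\psi\rangle|^2\le Cu$. Output the partial trace of $\Sigma_{v,z}$ over the $m$ environments, which is again a mixture of tensor powers.

Proposition 4.1 with $D=rd$, monotonicity under partial trace, and (1) give the remaining upper bounds. As before, the Bures bound for $y\ge1$ follows from the geometric one. This completes the proof of Theorem 1.2. □

## A Exact pure-state forecasting risk

The case $m=1$ of the next formula is [1, Theorem A.1]. For larger $m$, optimizing the measurement requires a theorem of Lieb and Solovej.

**Theorem A.1.** *For pure states in dimension $d$ and collective measurements on $n\ge0$ copies,*

$$\inf_{\rm learners}\ \sup_\psi\ \mathbb E\,\chi^2_{\rm R}\big((\psi\psi^*)^{\otimes m}\,\|\,\Sigma\big)=\binom{n+m+d-1}m^{-1}\Bigg[\sum_{k=0}^m\binom{d+k-2}k\binom{n+m-k}n^{1/2}\Bigg]^2-1.$$

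*Proof.* Give $\psi$ the uniform prior. Restrict a POVM element $E$ to the symmetric subspace and scale it to trace one. The posterior mean of $(\psi\psi^*)^{\otimes m}$ is

$$M_E=\binom{n+d-1}n\int\langle\psi^{\otimes n}|E|\psi^{\otimes n}\rangle\,(\psi\psi^*)^{\otimes m}\,d\psi.$$

The conditional risk is $\operatorname{Tr}(M_E\Sigma^{-1})-1$. By Cauchy–Schwarz its minimum is $(\operatorname{Tr}\sqrt{M_E})^2-1$, attained at $\Sigma\propto\sqrt{M_E}$, which is the rule of [17].

The map $E\mapsto M_E$ is the universal measure-and-prepare channel. By [11, Corollary 4.6], for every concave $f$ the trace $\operatorname{Tr}f(M_E)$ is minimized at $E=(vv^*)^{\otimes n}$. For that element, the posterior law of $t=1-|\langle v,\psi\rangle|^2$ is $\mathrm{Beta}(d-1,n+1)$. By symmetry, $M_E$ is scalar on the range of $\Pi_k^v$, with eigenvalue

$$\binom{d+k-2}k^{-1}\binom mk\,\mathbb E\big[t^k(1-t)^{m-k}\big]=\binom{n+m-k}n\Big/\binom{n+m+d-1}m.$$

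Taking $f(x)=\sqrt x$ proves the lower bound. The covariant POVM uses only such elements. With the Bayes rule it has constant risk, and so attains the bound. □

## B Lower bounds for independent forecasts

We finish the proof of Theorem 1.4. For G, R, and max, additivity turns a forecast $\sigma^{\otimes m}$ of loss $\varepsilon$ into a one-copy estimate of loss $\varepsilon/m$. Corollary 1.3 for one future copy then gives the claim.

For B, we may assume $m\ge2$ and reduce the rank as in Section 3. After doubling $\varepsilon$, we may take the guarantee to be $\chi_{\rm B}^2\le\varepsilon$. Corollary 1.3 already gives $u\le C\varepsilon\le1/4$. We must show that

$$\vartheta=\frac{4\varepsilon\sqrt{r/s}}{m^{3/2}u}$$

is bounded below by a positive constant.

Fix $\sigma$, and let $\mathcal S\subseteq\mathcal B_u$ be the set on which $\sigma^{\otimes m}$ succeeds. If $\sigma$ is singular, $\mathcal S$ is null, so assume $\sigma>0$ and $\mathcal S\ne\emptyset$. For $X\in\mathcal S$ and $\Delta=\rho_X-\sigma$, the identity in (3) gives

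$$\chi^2_{\rm B}(\rho_X\|\sigma)\le\varepsilon/m,\qquad Q^{\rm B}_{\sigma\otimes\sigma}(\Delta\otimes\Delta)\le4\varepsilon/m^2.\tag{11}$$

Let $P_\sigma$ project onto the top $r$ eigenvectors of $\sigma$. By [1, Lemma 2.2], the first inequality implies $\operatorname{Tr}\sigma(\mathrm I-P_\sigma)\le\varepsilon/m$ and $\|P_X-P_\sigma\|_{\rm F}^2\le8r\varepsilon/m$.

Let $R_1\preceq P_\sigma$ project onto the $\lceil r/2\rceil$ leading eigenvectors with the smallest eigenvalues. Those eigenvalues are at most $2/r$. Let $R_2\preceq\mathrm I-P_\sigma$ project onto the last $\lceil s/2\rceil$ eigenvectors, whose eigenvalues are at most $2\varepsilon/(ms)$. Every entry of $R_2\Delta R_1\otimes R_1\Delta R_2$ has Bures weight at least $mrs/(4\varepsilon)$. The second inequality in (11) therefore gives

$$\|R_2P_XR_1\|_{\rm F}^2\le\vartheta ru.\tag{12}$$

We transfer this to the chart. Rotating through the principal angles gives a unitary $W$ with $WP_0W^*=P_\sigma$ and $\|W-\mathrm I\|_{\rm F}\le\sqrt2\|P_\sigma-P_0\|_{\rm F}\le C\sqrt{r\varepsilon}$. The projectors $R_1'=W^*R_1W$ and $R_2'=W^*R_2W$ act within $\mathbb C^r$ and $\mathbb C^s$, respectively.

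For $X,X'\in\mathcal S$ we have $\|P_X-P_{X'}\|_{\rm op}\le2\sqrt u$. The lower-left block of $P_X$ is $X(\mathrm I+X^*X)^{-1}$, which is within Frobenius distance $u\sqrt{ru}$ of $X$. Together with (12), these facts give

$$\|R_2'(X-X')R_1'\|_{\rm F}\le2\sqrt{\vartheta ru}+4\sqrt u\,\|W-\mathrm I\|_{\rm F}+2u\sqrt{ru}\le\sqrt{\beta ru},\qquad\beta=C(\vartheta+\varepsilon).$$

Thus $q_1\ge q/4$ complex coordinates of $X$ are confined to a ball of squared radius $\beta ru$. The others lie in a ball of squared radius $ru$. If $\beta\le1$, then

$$\operatorname{vol}\mathcal S\le\frac{(\pi ru)^q\beta^{q_1}}{q_1!\,(q-q_1)!}\le\big(2\pi e\,\beta^{1/4}u/s\big)^q.$$

Lemma 3.1 with $w=u$ shows that success probability $2/3$ requires $\vartheta+\varepsilon\ge c$. For small enough $\varepsilon_0$, this forces $\vartheta\ge c/2$. Substituting the value of $u$ in each model proves Theorem 1.4. □
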